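# Exact step bounds for the generalized power method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized power method maximizes a convex function on a compact set by repeatedly maximizing its linearization. Journée, Nesterov, Richtárik and Sepulchre proved that on a strongly convex set, in normalized units, the sum of its squared steps is at most $2\kappa$, where $\kappa$ is the initial gap. Under the same assumptions we replace $\kappa$ by an explicit function $\Psi(\kappa)=\ln\kappa+\frac12\ln\ln\kappa+O(1)$, and we prove that this is the exact dimension-free worst case for every $\kappa$. The assumed lower bound on the subgradients can also be dropped. We then show that the method, started at the center of a sphere, is exactly minimax optimal among deterministic first-order methods. Finally, for single-unit sparse principal component analysis with $n$ variables, the sum of squared steps is at most $\ln n$, whatever the data.

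## 1 Introduction

*Sparse principal component analysis* (sparse PCA) looks for directions of large variance that involve only a few variables of a data set. Journée, Nesterov, Richtárik and Sepulchre (2008), cited below as JNRS, reduced several versions of this task to the problem

$$f^*=\max_{x\in\mathcal Q}f(x),\tag{P}$$

with $f$ convex and $\mathcal Q$ compact. Their *generalized power method* moves from each point to a maximizer over $\mathcal Q$ of the linearization of $f$ at that point. Its main convergence theorem (JNRS, Theorem 4) states that

$$\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\frac{2(f^*-f(x_0))}{\sigma_{\mathcal Q}\delta_f+\sigma_f}.\tag{1}$$

Here $\sigma_f$ and $\sigma_{\mathcal Q}$ are the convexity parameters of $f$ and of the convex hull of $\mathcal Q$, and $\delta_f>0$ is the least norm of a subgradient of $f$ on $\mathcal Q$. A step vanishes only at a stationary point, so (1) bounds the time needed to reach an approximately stationary one.

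The method has since been studied from several directions. Luss and Teboulle (2013) analyze it as a conditional gradient method with unit step, and Yurtsever and Sra (2022) relate it to the difference-of-convex algorithm. For the latter, Abbaszadehpeivasti et al. (2021) and Rotaru et al. (2024) give refined bounds on the squared residual. In the general nonconvex case these are, like (1), proportional to the initial gap.

Stronger conclusions are known under additional hypotheses. Balashov et al. (2019) prove linear convergence when the gradient is large compared with its Lipschitz constant. Kim et al. (2019) obtain local linear rates for smooth scale invariant objectives. Aktaş and Kroer (2025) prove that the iterates have finite length when $f$ is smooth and strongly convex and a Kurdyka–Łojasiewicz inequality holds. We know of no improvement of (1) under its own assumptions.

In this paper we determine the best possible form of (1). For $\sigma_{\mathcal Q}=0$ the bound is already tight. For $\sigma_{\mathcal Q}>0$ its right-hand side equals $2\kappa/\sigma_{\mathcal Q}^2$, where $\kappa=\sigma_{\mathcal Q}^2(f^*-f(x_0))/(\sigma_{\mathcal Q}\delta_f+\sigma_f)$. We prove (Section 3.2) that

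$$\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\frac{2\Psi(\kappa)}{\sigma_{\mathcal Q}^2}$$

for an explicit function $\Psi$. It equals $\kappa$ on $[0,2]$, is strictly smaller afterwards, and satisfies

$$2\Psi(\kappa)=2\ln\kappa+\ln\ln\kappa+3+\ln2+o(1),\qquad\kappa\to\infty.$$

On the unit sphere with $\kappa=10^6$, the bound drops from two million to less than $35$. For every $\kappa$ the new bound is the exact supremum over all instances in all dimensions (Section 3.3).

We also show that no deterministic first-order method improves on the leading term (Section 3.4). In high dimension, reaching residual $\epsilon$ on the unit sphere takes $(2+o(1))\epsilon^{-2}\ln\kappa$ oracle calls in the worst case. The order $\epsilon^{-2}$ is familiar from smooth nonconvex minimization (Carmon et al., 2020; Ou et al., 2026). What is new here is the factor $\ln\kappa$ and the exact constant. Section 4 gives data-independent bounds for the four sparse PCA algorithms of JNRS.

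Our proofs treat the worst case as a question about Gram matrices. This is the viewpoint of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017), which Luner and Grimmer (2024) extended to strongly convex sets. We also use three classical tools: supporting balls of strongly convex sets (Vial, 1983), resisting oracles (Nemirovski and Yudin, 1983), and Jacobi's substitution from the calculus of variations.

**Notation.** We work in a finite-dimensional Euclidean space $\mathbf E$, identified with its dual. This covers the norms $\langle Gx,x\rangle^{1/2}$ used by JNRS. Matrices carry the trace inner product. The symbol $f'(x)$ stands for a subgradient of $f$ at $x$, $\operatorname{Conv}(\mathcal Q)$ is the convex hull of $\mathcal Q$, and $t_+=\max\{t,0\}$.

## 2 Formulations of the sparse PCA problem

Let $A\in\mathbf R^{p\times n}$ be a data matrix with columns $a_i$, and let $a_{i^*}$ be a column of largest norm. With the unit weights used in the algorithms of JNRS, their formulations for $m\le p$ components read

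$$\boxed{\max_{X\in\mathbf R^{p\times m},\ X^TX=I_m}f(X),\qquad f(X)=\sum_{i=1}^n\sum_{j=1}^m\phi\big((A^TX)_{ij}\big).}\tag{2}$$

Here $\phi(t)=(|t|-\gamma)_+^2$ for the $\ell_1$ penalty and $\phi(t)=(t^2-\gamma)_+$ for the cardinality penalty. The parameter $\gamma\ge0$ satisfies $\phi(\|a_{i^*}\|)>0$, since otherwise $f$ vanishes on the feasible set. The case $m=1$ is called *single-unit*, and the case $m>1$ is called *block*.

**Initialization.** JNRS start from a feasible $X_0$ whose first column is $a_{i^*}/\|a_{i^*}\|$. On the feasible set every term of $f$ is at most $\phi(\|a_{i^*}\|)$, and at $X_0$ one term has this value. Moreover, every subgradient of $\phi$ satisfies $t\phi'(t)\ge2\phi(t)$. Hence

$$0<f^*\le nm\,f(X_0),\qquad\langle f'(X),X\rangle\ge2f(X).\tag{3}$$

**Centered data.** If the columns of $A$ are centered, then $A^T$ annihilates the vector of ones. Thus $\sigma_f=0$, and for $m=1$ also $\delta_f=0$. For $m>1$ we have $\sigma_{\mathcal Q}=0$. As stated, (1) therefore does not apply to (2) with centered data.

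## 3 The gradient method for maximizing convex functions

Throughout this section $\mathcal Q\subset\mathbf E$ is compact and $f:\mathbf E\to\mathbf R$ is convex with parameter $\sigma_f\ge0$, that is,

$$f(y)\ge f(x)+\langle f'(x),y-x\rangle+\tfrac{\sigma_f}{2}\|y-x\|^2,\qquad x,y\in\mathbf E.$$

No smoothness is assumed.

### 3.1 Algorithm

> **Algorithm 1** (JNRS). Choose $x_0\in\operatorname{Conv}(\mathcal Q)$. For $k=0,1,\dots$, set $g_k=f'(x_k)$ and pick $x_{k+1}\in\operatorname{Arg\,max}_{y\in\mathcal Q}\langle g_k,y\rangle$.

Write $\Delta(x_k)=\langle g_k,x_{k+1}-x_k\rangle\ge0$. Convexity gives

$$f(x_{k+1})-f(x_k)\ge h_k:=\Delta(x_k)+\tfrac{\sigma_f}{2}\|x_{k+1}-x_k\|^2.\tag{4}$$

### 3.2 Analysis

The proof of (1) applies the subgradient inequality at $x_k$ only to the next iterate. Applied to points of lower value, it shows that the subgradients must grow as $f$ rises. JNRS (Proposition 2) use this observation once, to bound $\delta_f$. Using it at every step already produces a logarithm.

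**Proposition 1.** *Let $f(\bar x)<f(x_0)$ and $\rho_k=\Delta(x_k)/\langle g_k,x_{k+1}-\bar x\rangle$. Then $0\le\rho_k<1$ and*

$$\prod_{k\ge0}(1-\rho_k)\ge\frac{f(x_0)-f(\bar x)}{f^*-f(\bar x)}.$$

*Proof.* Put $r_k=f(x_k)-f(\bar x)>0$. Since $\langle g_k,x_k-\bar x\rangle\ge r_k$, we have $0\le\rho_k\le\Delta(x_k)/(\Delta(x_k)+r_k)$. By (4), $1-\rho_k\ge r_k/r_{k+1}$, and the product telescopes. $\square$

The exact bound requires comparing every iterate with all of its predecessors. We work under two assumptions.

**Assumption 1.** *There is $\sigma_{\mathcal Q}>0$ such that, for all $x,y\in\operatorname{Conv}(\mathcal Q)$ and $\alpha\in[0,1]$, the set $\operatorname{Conv}(\mathcal Q)$ contains the ball with center $\alpha x+(1-\alpha)y$ and radius $\frac{\sigma_{\mathcal Q}}2\alpha(1-\alpha)\|x-y\|^2$.*

**Assumption 2.** *The number $\delta\ge0$ satisfies $\|g_k\|\ge\delta$ for all $k$, and $\sigma_{\mathcal Q}\delta+\sigma_f>0$.*

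In the setting of (1), with $x_0\in\mathcal Q$, one may take $\delta=\delta_f$. Part (ii) below shows that a positive $\delta$ exists whenever $\Delta(x_0)>0$, even if $\delta_f=0$. Part (i) is known (Vial, 1983; JNRS, Proposition 3).

**Proposition 2.** *Let Assumption 1 hold.*

*(i) If $\|u\|=1$ and $y$ maximizes $\langle u,\cdot\rangle$ on $\mathcal Q$, then every $x\in\operatorname{Conv}(\mathcal Q)$ satisfies $\langle u,y-x\rangle\ge\frac{\sigma_{\mathcal Q}}2\|y-x\|^2$. Equivalently, $\|\sigma_{\mathcal Q}(x-y)+u\|\le1$.*

*(ii) For all $k$, $\|g_k\|\ge\sigma_{\mathcal Q}\Delta(x_0)/2$.*

*Proof.* The point $y+\alpha(x-y)+\frac{\sigma_{\mathcal Q}}2\alpha(1-\alpha)\|x-y\|^2u$ lies in $\operatorname{Conv}(\mathcal Q)$, so its inner product with $u$ is at most $\langle u,y\rangle$. Dividing by $\alpha$ and letting $\alpha\to0$ gives (i).

In particular, $\operatorname{Conv}(\mathcal Q)$ lies in a ball of radius $1/\sigma_{\mathcal Q}$. Hence

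$$\Delta(x_0)\le f(x_k)-f(x_0)+\Delta(x_k)\le\langle g_k,x_{k+1}-x_0\rangle\le2\|g_k\|/\sigma_{\mathcal Q}.\qquad\square$$

For $\kappa\ge0$ define

$$\boxed{\Psi(\kappa)=\min_{b\ge0}\Big\{b^2+\frac{\kappa}{R(b)}\Big\},\qquad R(b)=1+2\max_{0\le a\le b}\,ae^{-a^2}\int_a^be^{t^2}dt.}\tag{5}$$

This function is nondecreasing, and the choice $b=0$ shows that $\Psi(\kappa)\le\kappa$. It enters through the following inequality.

**Lemma 3.** *Let $u_0,\dots,u_N$ be vectors of norm at most $1$, let $0=v_0\le\dots\le v_N\le\kappa$, and let $w_1,\dots,w_N\in[0,1]$. Suppose that*

$$\langle u_k,u_j\rangle\le1-w_k(v_k-v_j),\qquad0\le j<k\le N.\tag{6}$$

*Then $\sum_{k=1}^Nw_k(v_k-v_{k-1})\le\Psi(\kappa)$.*

*Proof.* The sum is at most $\kappa$, which settles the case $\kappa=0$ and the choice $b=0$ in (5). Fix $\kappa>0$ and $b>0$, and put $\tau=\kappa/R(b)$ and $t_k=\max\{v_k,\tau\}$. Since $w_k\le1$,

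$$\sum_kw_k(v_k-v_{k-1})\le\tau+\sum_kw_k(t_k-t_{k-1}).$$

It suffices to bound the last sum by $b^2$.

**An auxiliary function.** For $z\in[0,b]$ let $D(z)=e^{-z^2}\int_z^be^{t^2}dt$. Then

$$D'=-1-2zD<0,\qquad D''=2\big[z-(1-2z^2)D\big].$$

Let $a$ maximize $zD(z)$ on $[0,b]$, so that $R(b)=1+2aD(a)$. The point $a$ is interior, and therefore $(1-2a^2)D(a)=a$. In particular $1-2a^2>0$. For $z\in[a,b]$ it follows that

$$(1-2z^2)D(z)\le(1-2a^2)D(a)=a\le z,$$

so $D''\ge0$ there. Extend $D$ by $D(z)=b-z$ for $z>b$. As $D(b)=0$ and $D'(b)=-1$, the extension is convex on $[a,\infty)$. It is nonnegative exactly when $z\le b$.

**Choice of weights.** Set $\mu_0=m_0=a$ and $L_0=a\tau$. For $k\ge1$ set

$$L_k=L_{k-1}+m_{k-1}(t_k-t_{k-1}),\qquad\mu_k=\frac{t_k-t_{k-1}}{2L_k}\ge0,\qquad m_k=m_{k-1}+\mu_k.$$

By induction, $L_k=at_k+\sum_{1\le j<k}\mu_j(t_k-t_j)$. If $j\ge1$ and $\mu_j>0$, then $t_j=v_j$. Consequently $L_k=\sum_{j<k}\mu_j(v_k-v_j)$ whenever $k\ge1$ and $\mu_k>0$. Now (6) gives

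$$0\le\Big\|\sum_k\mu_ku_k\Big\|^2\le m_N^2-2\sum_{k\ge1}w_k\mu_kL_k=m_N^2-\sum_{k\ge1}w_k(t_k-t_{k-1}).$$

**Total weight.** It remains to show that $m_N\le b$. We prove by induction that

$$2L_kD(m_k)\ge\kappa-t_k.\tag{7}$$

Since $t_k\le\kappa$, this implies $m_k\in[a,b]$. For $k=0$ both sides of (7) equal $\tau(R(b)-1)$. If (7) holds for $k-1$, then convexity and the formula for $D'$ give

$$D(m_k)\ge D(m_{k-1})+\mu_kD'(m_{k-1})=(1-2m_{k-1}\mu_k)D(m_{k-1})-\mu_k.$$

Multiply by $2L_k$ and use $L_k(1-2m_{k-1}\mu_k)=L_{k-1}$. This yields

$$2L_kD(m_k)\ge2L_{k-1}D(m_{k-1})-(t_k-t_{k-1})\ge\kappa-t_k.\qquad\square$$

We can now prove the main result.

**Theorem 4 (Convergence).** *Let Assumptions 1 and 2 hold, and put*

$$\kappa=\frac{\sigma_{\mathcal Q}^2\,(f^*-f(x_0))}{\sigma_{\mathcal Q}\delta+\sigma_f}.$$

*Then the iterates of Algorithm 1 satisfy*

$$\boxed{\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\sum_{k\ge0}\frac{2\Delta(x_k)+\sigma_f\|x_{k+1}-x_k\|^2}{\sigma_{\mathcal Q}\|g_k\|+\sigma_f}\le\frac{2\Psi(\kappa)}{\sigma_{\mathcal Q}^2}.}\tag{8}$$

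*Proof.* The first inequality holds term by term, by Proposition 2(i).

For the second, replace $\mathcal Q$ by $\sigma_{\mathcal Q}\mathcal Q$ and $f$ by $x\mapsto\sigma_{\mathcal Q}^2f(x/\sigma_{\mathcal Q})/(\sigma_{\mathcal Q}\delta+\sigma_f)$. This multiplies each member of (8) by $\sigma_{\mathcal Q}^2$. We may thus assume

$$\sigma_{\mathcal Q}=1,\qquad\delta+\sigma_f=1,\qquad f^*-f(x_0)=\kappa.$$

A constant sequence needs no proof, and initial zero steps can be discarded, so we also assume $x_1\ne x_0$. Then $h_0>0$. For $k\ge1$ we get $f(x_k)>f(x_0)$, and hence $g_k\ne0$.

Let $c$ be the center of a unit ball containing $\mathcal Q$. Put $u_0=x_0-c$ and $u_{k+1}=g_k/\|g_k\|$, except that $u_1=x_1-c$ if $g_0=0$. In every case $\|u_j\|\le1$ and, by Proposition 2(i) or the choice of $c$,

$$\|x-x_j+u_j\|\le1,\qquad x\in\operatorname{Conv}(\mathcal Q).\tag{9}$$

Put $v_k=h_0+\dots+h_{k-1}$ and $w_{k+1}=1/(\|g_k\|+\sigma_f)\le1$. By (4), $v_k\le\kappa$. The middle member of (8) equals $2\sum_kw_{k+1}(v_{k+1}-v_k)$, so by Lemma 3 we only have to verify (6).

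Let $j\le k$ and $d_k=\frac12\|x_{k+1}-x_k\|^2$. If $g_k=0$, then $j=k=0$ and

$$w_1v_1=d_0=\tfrac12\|u_1-u_0\|^2\le1-\langle u_1,u_0\rangle.$$

Otherwise let $B=\langle u_{k+1},x_{k+1}-x_j\rangle$. Since $\langle g_k,x_k-x_j\rangle\ge f(x_k)-f(x_j)\ge0$, Proposition 2(i) gives

$$B\ge\langle u_{k+1},x_{k+1}-x_k\rangle\ge d_k.$$

Therefore

$$v_{k+1}-v_j\le f(x_k)-f(x_j)+h_k\le\|g_k\|B+\sigma_fd_k\le B/w_{k+1}.$$

Finally, (9) with $x=x_{k+1}$ gives $B+\langle u_{k+1},u_j\rangle\le1$. This proves (6). $\square$

Keeping only $b=0$ in (5) returns (1). The size of the gain is given by the next statement, which is proved in Appendix A.

**Proposition 5.** *We have $\Psi(\kappa)=\kappa$ for $\kappa\le2$ and $\Psi(\kappa)<\kappa$ for $\kappa>2$. With $\ell=1+2\ln\kappa$,*

$$2\Psi(\kappa)\le\ell+\ln\ell+2.4\quad(\kappa\ge1),\qquad2\Psi(\kappa)=\ell+\ln\ell+2+o(1)\quad(\kappa\to\infty).$$

The only case of (1) outside Theorem 4 is $\sigma_{\mathcal Q}=0$, where no improvement is possible. Indeed, take $\mathcal Q=[0,r]\times\{0\}$ and $f(s,t)=\frac{\sigma_f}2(s^2+t^2)+\eta s+\delta t$ with $\eta>0$. From the origin the method makes a step of length $r$, while the right-hand side of (1) tends to $r^2$ as $\eta\to0$.

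### 3.3 The worst case with spherical constraints

In the rest of Section 3, $\mathcal Q$ is the unit sphere. Then $\sigma_{\mathcal Q}=1$, and the method maps $x$ to $y(x)=f'(x)/\|f'(x)\|$. The following lemma, also proved in Appendix A, shows that all the inequalities (6) can be tight at once.

**Lemma 6.** *For every positive $\kappa\ne2$ there is a continuous function $w:[0,\kappa]\to(0,1]$ with $\int_0^\kappa w\ge\Psi(\kappa)$ and the following property. For all $0=v_0<\dots<v_N=\kappa$, the symmetric matrix $K$ defined by*

$$K_{kj}=1-w(v_k)(v_k-v_j),\qquad j\le k,$$

*is positive definite.*

**Theorem 7 (Exactness).** *Let $\kappa>0$ and $\theta>0$. For every sufficiently large $N$ there are a convex function $f$ on $\mathbf R^{N+1}$ and a unit vector $x_0$ such that $\delta_f\ge1$, $f^*-f(x_0)\le\kappa$, $f$ is differentiable at all iterates of Algorithm 1, and*

$$\|x_{k+1}-x_k\|^2\ge\frac{2\Psi(\kappa)-\theta}{N},\qquad k=0,\dots,N-1.$$

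*Proof.* Since $\Psi(\kappa)=\kappa$ on $[0,2]$, the case $\kappa=2$ follows from the case $\kappa<2$. Let $\kappa\ne2$, and take $w$ from Lemma 6.

**The points.** Choose the nodes $v_k$ so that $w$ has the same integral over each interval $[v_{k-1},v_k]$, and put $w_k=w(v_k)$. As $w$ is continuous and positive,

$$w_k(v_k-v_{k-1})=\frac{1+o(1)}N\int_0^\kappa w$$

uniformly in $k$ as $N\to\infty$. Positive definiteness survives small perturbations. Hence for small $\eta>0$ there are unit vectors $x_0,\dots,x_N\in\mathbf R^{N+1}$ with

$$\langle x_k,x_{k-1}\rangle=1-w_k(v_k-v_{k-1}-\eta),\qquad\langle x_k,x_j\rangle=1-w_k(v_k-v_j)\quad(j\le k-2).$$

Taking $N$ large and then $\eta$ small, we obtain the claimed lower bound on the distances, and also $\langle x_k,x_{k-1}\rangle>\frac12$.

**The function.** Let $\ell_k(x)=v_k+(\langle x_k,x\rangle-1)/w_k$ and $f_0=\max_{1\le k\le N}\ell_k$. On the sphere, $\ell_k\le v_k$. For $j<N$ we have

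$$\ell_{j+1}(x_j)=v_j+\eta,\qquad\ell_k(x_j)=v_j\quad(k\ge j+2),\qquad\ell_k(x_j)\le v_j\quad(k\le j).$$

At $x_N$ the only active piece is $\ell_N$. Write $x_{N+1}=x_N$ and $\ell_{N+1}=\ell_N$. Then each $x_j$, $0\le j\le N$, has an open neighborhood $U_j$ on which $f_0=\ell_{j+1}$ and $\langle x,x_{j+1}\rangle>\frac12$. Algorithm 1 applied to $f_0$ therefore visits $x_0,\dots,x_N$ and stays at $x_N$.

**The bound on subgradients.** We modify $f_0$ so that $\delta_f\ge1$ holds on the whole sphere. Choose a smooth function $\chi\le\eta$ that is negative at every $x_j$ and equals $\eta$ outside a compact subset of $U=\bigcup_jU_j$. Put

$$\psi(x)=\chi(x)+C(\|x\|^2-1),\qquad f=f_0+\psi_+.$$

Here $C$ is so large that $\psi$ is convex, $C\ge\sup\|\nabla\chi\|$, and $2C\ge1+\max_kw_k^{-1}$. The convex function $f$ agrees with $f_0$ near each $x_j$, so the iterates are unchanged. Moreover $f(x_0)=\eta$ and $f^*\le\kappa+\eta$.

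Let $x$ be a unit vector. If $x\notin U$, every subgradient of $f$ at $x$ is $2Cx$ plus a subgradient of $f_0$, and so has norm at least $1$. If $x\in U_j$, every subgradient has the form $\nabla\ell_{j+1}+t(\nabla\chi(x)+2Cx)$ with $t\in[0,1]$. Its inner product with $x_{j+1}$ is at least $1+t(C-\|\nabla\chi(x)\|)\ge1$. $\square$

By Theorems 4 and 7, the supremum of $\sum_k\|x_{k+1}-x_k\|^2$ over instances with $\delta_f\ge1$ and gap at most $\kappa$ is exactly $2\Psi(\kappa)$. The worst-case number of iterations before the first step of length at most $\epsilon$ is $(2+o(1))\Psi(\kappa)/\epsilon^2$ as $\epsilon\to0$.

### 3.4 Comparison with other first-order methods

A *deterministic first-order method* chooses test points $z_0,\dots,z_N$ anywhere in $\mathbf R^p$. Each is a function of the values and subgradients returned at the earlier ones. We may assume that no point is tested twice.

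**Lemma 8.** *Let $p\ge2N+2$, $0<\eta<\lambda_0<\dots<\lambda_N$ and $\lambda_{-1}=0$. For every such method there are a convex function $f$, differentiable at the resulting test points, and orthonormal vectors $e_0,\dots,e_N$ with the following properties.*

*(i) We have $f(0)\ge0$, $f(z_0)\ge0$ and $f^*\le\lambda_N+2\eta$. All subgradients of $f$ have norm at least $\lambda_0-\eta$.*

*(ii) The vector $e_k$ is orthogonal to $z_0,\dots,z_k$, and*

$$\|f'(z_k)\|\le\lambda_k+\eta,\qquad\langle f'(z_k),e_k\rangle\ge(\lambda_k^2-\lambda_{k-1}^2)^{1/2}.$$

*Proof.* Given $z_k$, choose a unit vector $e_k$ orthogonal to $z_0,\dots,z_k$ and $e_0,\dots,e_{k-1}$. Put $q_0=\lambda_0e_0$. For $k\ge1$, let $i=i(k)$ maximize $\langle q_i,z_k\rangle$ over $i<k$, and put

$$q_k=q_i+(\lambda_k^2-\lambda_i^2)^{1/2}e_k.$$

Then $\|q_k\|=\lambda_k$ and $\langle q_k,e_0\rangle=\lambda_0$. Answer the call with the value and gradient at $z_k$ of the affine function

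$$\ell_k(x)=\langle q_k,x\rangle+\eta\,\frac{1+\langle z_k,x\rangle}{(1+\|z_k\|^2)^{1/2}}.$$

After the last call, set $f=\max_k\ell_k$.

We check that the answers are those of $f$. By construction, $\langle q_k,z_k\rangle=\max_{i\le k}\langle q_i,z_k\rangle$. For $l>k$ we have $\langle q_l,z_k\rangle=\langle q_{i(l)},z_k\rangle$, so induction on $l$ gives $\langle q_l,z_k\rangle\le\langle q_k,z_k\rangle$ for all $l$. By the Cauchy–Schwarz inequality for $(1,z_l)$ and $(1,z_k)$, the second term of $\ell_l(z_k)$ is strictly largest for $l=k$. Thus $f=\ell_k$ near $z_k$.

The second term of each $\ell_k$ is positive at $0$ and at $z_k$, and is at most $2\eta$ on the unit ball. Its gradient is a multiple of $z_k$ of norm at most $\eta$. This gives (ii) and the bounds on the values in (i). Finally, every subgradient of $f$ is a convex combination of the $\nabla\ell_k$, so its component along $e_0$ is at least $\lambda_0-\eta$. $\square$

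For $\kappa>1$, let $\mathcal F_\kappa$ be the class of convex functions on $\mathbf R^p$ with $f^*-f(0)\le\kappa$ whose subgradients on the unit ball have norm at least $1$.

**Theorem 9 (Optimality).** *Let $N\ge1$.*

*(i) For $f\in\mathcal F_\kappa$ and $x_0=0$, the $N+1$ calls of Algorithm 1 at $x_0,\dots,x_N$ yield*

$$\min_{1\le k\le N}\|y(x_k)-x_k\|^2\le2(1-\kappa^{-1/N}).$$

*(ii) Let $p\ge2N+2$ and $\theta>0$. For every deterministic first-order method making $N+1$ calls there is $f\in\mathcal F_\kappa$, differentiable at the test points and with $f^*-f(z_0)\le\kappa$, such that every feasible test point satisfies*

$$\|y(z_k)-z_k\|^2\ge2(1-\kappa^{-1/N})-\theta.$$

*Proof.* (i) By (4), $f(x_1)-f(0)\ge\|g_0\|\ge1$. Apply Proposition 1 with $\bar x=0$ to the sequence starting at $x_1$. Here $\rho_k=\frac12\|x_{k+1}-x_k\|^2$, and $\prod_{k=1}^N(1-\rho_k)\ge1/\kappa$. One of the factors is therefore at least $\kappa^{-1/N}$.

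(ii) Apply Lemma 8 to the geometric progression from $\lambda_0=1+\eta$ to $\lambda_N=\kappa-2\eta$, with $\eta$ small. Part (i) of the lemma gives $f\in\mathcal F_\kappa$ and $f^*-f(z_0)\le\kappa$. If $\|z_k\|=1$, part (ii) gives

$$\langle y(z_k),z_k\rangle^2\le1-\langle y(z_k),e_k\rangle^2\le1-\frac{\lambda_k^2-\lambda_{k-1}^2}{(\lambda_k+\eta)^2}.$$

As $\eta\to0$, the right-hand side tends to $\kappa^{-2/N}$ for $k\ge1$ and to $0$ for $k=0$. $\square$

Theorem 7 treats the case $\sigma_f=0$. Lemma 8 shows that the leading term of (8) is also exact when $\sigma_f>0$.

**Example 10 (Strongly convex objectives).** Fix $\sigma\in(0,1]$ and $\kappa>1$. Run Algorithm 1 on $\hat f=f+\frac\sigma2\|\cdot\|^2$ from a unit vector $z_0$, against the oracle of Lemma 8 with the $\lambda_k$ just used. The test points are distinct, because $z_{k+1}$ is the first of them with a nonzero component along $e_k$. Theorem 4 applies to $\hat f$ with convexity parameter $\sigma$, with $\delta=1-\sigma$, and with gap at most $\kappa$. On the other hand,

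$$\sum_k\|z_{k+1}-z_k\|^2\ge\sum_{k=1}^N\langle z_{k+1},e_k\rangle^2\ge\sum_{k=1}^N\frac{\lambda_k^2-\lambda_{k-1}^2}{(\lambda_k+\eta+\sigma)^2}.$$

As $\eta\to0$ and $N\to\infty$, the last sum tends to

$$\int_1^\kappa\frac{2\lambda\,d\lambda}{(\lambda+\sigma)^2}\ge\int_1^\kappa\Big(\frac2\lambda-\frac4{\lambda^2}\Big)d\lambda>2\ln\kappa-4.$$

## 4 Bounds for the sparse PCA algorithms

For problem (2), one iteration computes a polar decomposition $f'(X_k)=X_{k+1}P_k$, with $X_{k+1}^TX_{k+1}=I_m$ and $P_k$ positive semidefinite (JNRS, Proposition 7). The two penalties, each in single-unit and block form, give Algorithms 2–5 of JNRS. The argument of Proposition 1 covers all four, without a regularizing term.

**Theorem 11.** *With the initialization of Section 2,*

$$\sum_{k\ge0}\frac{\|(X_{k+1}-X_k)P_k^{1/2}\|^2}{\operatorname{Tr}P_k}\le\ln\frac{f^*}{f(X_0)}\le\ln(nm).$$

*In particular, both single-unit algorithms satisfy*

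$$\boxed{\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\ln n.}$$

*Proof.* By (3), $\operatorname{Tr}P_k=\langle f'(X_k),X_{k+1}\rangle\ge\Delta(X_k)+2f(X_k)$, and $f(X_k)>0$. Hence $\rho_k=\Delta(X_k)/\operatorname{Tr}P_k$ lies in $[0,1)$, and $\Delta(X_k)\ge2\rho_kf(X_k)/(1-\rho_k)$. By (4),

$$f(X_{k+1})\ge\frac{1+\rho_k}{1-\rho_k}f(X_k)\ge e^{2\rho_k}f(X_k).$$

Thus $\sum_k2\rho_k\le\ln(f^*/f(X_0))\le\ln(nm)$. It remains to expand the square:

$$\|(X_{k+1}-X_k)P_k^{1/2}\|^2=2\operatorname{Tr}P_k-2\langle X_{k+1}P_k,X_k\rangle=2\Delta(X_k).\qquad\square$$

For comparison, one can repair (1) in the single-unit case by using $\|g_k\|\ge2f(x_0)$ along the iterates. Together with (3), this gives only the bound $n-1$. The order $\ln n$ cannot be lowered, as the following example shows.

**Example 12 (Power method).** Let $m=1$ and $\gamma=0$, so that the algorithm is the power method for $C=AA^T$. Take $C=\operatorname{Diag}(1,4,\dots,4^J)$, and let $x_0$ be the unit vector proportional to $(2^{-j^2})_{j=0}^J$.

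The matrix $C-x_0x_0^T$ is positive semidefinite. Split each of its eigenvalues $\nu$ into $\lfloor\nu\rfloor+1$ equal parts. This writes it as a sum of matrices $aa^T$ with $\|a\|<1$. These vectors and $x_0$ give at most $\operatorname{Tr}C+J+1\le4^{J+1}$ columns. After padding with zero columns, we obtain a matrix $A$ with $n=4^{J+1}$, $AA^T=C$ and $a_{i^*}=x_0$.

The iterate $x_k$ is proportional to $(2^{-(j-k)^2})_j$. For $k<J$, coordinate $k$ exceeds $0.8$ in $x_k$ and is at most $0.5$ in $x_{k+1}$. Hence $\sum_k\|x_{k+1}-x_k\|^2\ge0.09(\log_4n-1)$.

## 5 Conclusion

On a strongly convex set, the sum of squared steps of the generalized power method depends logarithmically on the initial gap, and (5) gives the exact dependence. The linear bound (1) is tight precisely for $\kappa\le2$. Started at the center of a sphere, the method is minimax optimal among deterministic first-order methods. For single-unit sparse PCA it makes at most $\epsilon^{-2}\ln n$ steps longer than $\epsilon$.

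Our lower bounds use a dimension that grows with the number of steps, and they do not cover randomized methods. If $\sigma_f>0$ is prescribed separately from the sum $\sigma_{\mathcal Q}\delta_f+\sigma_f$, the normalized upper and lower bounds still differ by $\ln\ln\kappa+O(1)$. Like (1), all the bounds concern stationarity and say nothing about the quality of the point that is reached.

## Appendix A

This appendix contains the two computations involving $\Psi$.

*Proof of Proposition 5.* For $\kappa\le2$, apply Lemma 3 with $N=1$, unit vectors $u_1=-u_0$, $v_1=\kappa$ and $w_1=1$. This gives $\Psi(\kappa)\ge\kappa$, and hence equality. The choice $a=b/2$ shows that $R(b)\ge1+b^2/2$. For $\kappa>2$, any $b$ with $0<b^2<\kappa-2$ then gives $\Psi(\kappa)<\kappa$.

Let $b\ge a=1/\sqrt2$. Since $\int_a^be^{t^2}dt\ge(e^{b^2}-e^{a^2})/(2b)$, we have

$$R(b)\ge\frac{e^{b^2}}{\sqrt{2e}\,b}.\tag{10}$$

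For $\kappa\ge1$, the choice $2b^2=\ell+\ln\ell$ yields

$$2\Psi(\kappa)\le\ell+\ln\ell+2\sqrt{1+(\ln\ell)/\ell}.$$

The last term is less than $2.4$ and tends to $2$.

For the lower estimate, note that $ae^{-a^2}\le1/\sqrt{2e}$ for all $a$, and that $\int_0^be^{t^2}dt\sim e^{b^2}/(2b)$. So the two sides of (10) are asymptotically equal as $b\to\infty$. Let $b$ attain the minimum in (5), and let $\kappa\to\infty$. From $\kappa/R(b)\le\Psi(\kappa)=O(\ell)$ we get $2b^2\ge(1-o(1))\ell$. Therefore, with $T=(1-o(1))\kappa\sqrt{e\ell}$,

$$\Psi(\kappa)\ge b^2+Te^{-b^2}\ge1+\ln T=\tfrac12(\ell+\ln\ell+2)-o(1).\qquad\square$$

*Proof of Lemma 6.* We construct $M,Y\in C^1[0,\kappa]$, positive on $(0,\kappa]$ and equal to the same multiple of $v$ near $0$, such that $W=(MY)'$ satisfies

$$W'=2M'Y',\qquad W(\kappa)\ge Y(\kappa)^2.\tag{11}$$

We then take $w=Y/M$.

**The case $\kappa<2$.** Let $M=Y=v$. Then $w=1$ and $\int_0^\kappa w=\kappa\ge\Psi(\kappa)$. Also (11) holds, with strict inequality, because $2\kappa>\kappa^2$.

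**The case $\kappa>2$.** For $a\in(0,1/\sqrt2)$, put $\beta=1-2a^2$ and define $b>a$ by

$$e^{-a^2}\int_a^be^{t^2}dt=\frac a\beta.$$

The quantity $be^{a^2-b^2}/(a\beta^2)$ is continuous in $a$. As $a\to0$ we have $b\sim2a$, so it tends to $2$. As $a\to1/\sqrt2$ we have $b\to\infty$ and $1/\beta\sim e^{b^2-a^2}/(2ab)$, so it tends to infinity. Choose $a$ for which it equals $\kappa$, and put $\tau=\beta\kappa$.

On $[0,\tau]$ let $M=Y=av$. On $[\tau,\kappa]$ define $M$ parametrically by

$$v=\tau+2a\tau e^{-a^2}\int_a^ze^{t^2}dt,\qquad M=a\tau e^{z^2-a^2},\qquad z\in[a,b].$$

The value $z=b$ corresponds to $v=\tau/\beta=\kappa$. Since $dv/dz=2M$, we have $M'=z$ and $M''=1/(2M)$. In particular $M'(\kappa)=b$, and the choice of $a$ gives $M(\kappa)=b/\beta$. On the same interval let

$$Y=\beta\big(M+(\kappa-v)M'\big),\qquad\text{so that}\qquad Y'=\frac{\beta(\kappa-v)}{2M}.$$

Using $\beta(\kappa-\tau)=2a^2\tau$, we find $Y(\tau)=a\tau$ and $Y'(\tau)=a$. Thus $M$ and $Y$ are continuously differentiable. On $[\tau,\kappa]$ we have $0\le Y'\le a\le M'$, and hence $0<w\le1$.

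On this interval, $(MY')'=-\beta/2$ and $M''Y=w/2=\beta/2+M'Y'$. It follows that $W'=2M'Y'$ and $w=\beta+W'$ there. On $[0,\tau]$ we have $W=2a^2v$, and $W'=2M'Y'$ again. Since $Y(\kappa)=b$ and $Y'(\kappa)=0$, we get $W(\kappa)=b^2=Y(\kappa)^2$. This proves (11). Finally,

$$\int_0^\kappa w=\tau+\beta(\kappa-\tau)+b^2-2a^2\tau=b^2+\beta\kappa\ge\Psi(\kappa),$$

because $R(b)\ge1+2a^2/\beta=1/\beta$.

**Positive definiteness.** For $\nu\in\mathbf R^{N+1}$ put

$$S=\sum_j\nu_j,\qquad H(v)=\sum_j\nu_j(v-v_j)_+.$$

We use Jacobi's substitution $H=M\xi$. The function $\xi$ is constant near $0$ and Lipschitz on $[0,\kappa]$. Since $wH=Y\xi$,

$$\nu^TK\nu=S^2-2\sum_k\nu_k(Y\xi)(v_k)=S^2-2SY(\kappa)\xi(\kappa)+2\int_0^\kappa H'\,(Y\xi)'\,dv.$$

By (11), $2(M\xi)'(Y\xi)'=(W\xi^2)'+2MY\xi'^2$. As $W(0)=0$, we obtain

$$\nu^TK\nu=\big(S-Y(\kappa)\xi(\kappa)\big)^2+\big(W(\kappa)-Y(\kappa)^2\big)\xi(\kappa)^2+2\int_0^\kappa MY\xi'^2\,dv\ge0.$$

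Suppose that equality holds. Then $\xi$ is constant. For $\kappa<2$ the second term forces $\xi=0$. For $\kappa>2$ we also have $\xi=0$, because $H=M\xi$ is piecewise linear while $M$ is strictly convex on $[\tau,\kappa]$. Thus $H=0$ and $S=0$, which gives $\nu=0$. $\square$

## References

H. Abbaszadehpeivasti, E. de Klerk and M. Zamani (2021). On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566.

F. S. Aktaş and C. Kroer (2025). Strongly convex maximization via the Frank-Wolfe algorithm with the Kurdyka-Łojasiewicz inequality. arXiv:2505.00221.

M. V. Balashov, B. T. Polyak and A. A. Tremba (2019). Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.

Y. Drori and M. Teboulle (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145.

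M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre (2008). Generalized power method for sparse principal component analysis. arXiv:0811.4724, whose numbering we follow. Also *Journal of Machine Learning Research* 11 (2010).

C. Kim, Y. Kim and D. Klabjan (2019). Scale invariant power iteration. arXiv:1905.09882.

A. Luner and B. Grimmer (2024). Performance estimation for smooth and strongly convex sets. arXiv:2410.14811.

R. Luss and M. Teboulle (2013). Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint. *SIAM Review* 55.

A. S. Nemirovski and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

W. Ou, A. Paudice and X. Wang (2026). Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

T. Rotaru, P. Patrinos and F. Glineur (2024). Improved convergence rates for the difference-of-convex algorithm. arXiv:2403.16864.

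A. B. Taylor, J. M. Hendrickx and F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161.

J.-P. Vial (1983). Strong and weak convexity of sets and functions. *Mathematics of Operations Research* 8.

A. Yurtsever and S. Sra (2022). CCCP is Frank-Wolfe in disguise. *Advances in Neural Information Processing Systems* 35.
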